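\documentclass{siamltex}

\usepackage{amsmath,amsfonts}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Vector}{\mathrm{vec}}
\newcommand{\DA}{\Delta A}
\newcommand{\Db}{\Delta b}
\newcommand{\Dx}{\Delta x}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bhp}{\mathcal{B}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Oe}{\mathcal{O}(\epsilon^2)}
\newcommand{\XxA}{\chi_x(A)}
\newcommand{\Xxb}{\chi_x(b)}
\newcommand{\XxAb}{\chi_x(A,b)}

\title{A Short Proof of the Unattainability Criterion for an Indefinite
Least Squares Perturbation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Grcar [arXiv:1004.4921, 2010] determined when the normwise bound of Bojanczyk,
Higham, and Patel for indefinite least squares problems greatly overestimates
the effect of every small perturbation. His theorem is derived here in a few
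lines from one two-sided triangle inequality, without lemmas and with slightly
better constants. As in the original, $A^tJA$ is positive definite, the solution
and the scale factors are nonzero, and overestimates are measured to first
order. A family of $3 \times 2$ problems, solved by hand, shows that the
overestimate is unbounded and that either of the theorem's two alternatives can
fail.
\end{abstract}

\begin{keywords}
attainable bound, condition number, indefinite linear least squares,
perturbation theory
\end{keywords}

\begin{AMS}
primary 65F20; secondary 65F35, 15A60
\end{AMS}

\section{Introduction}

This note gives a short proof of a theorem of \citet[thm.~4.3]{Grcar2010a}. The
theorem concerns indefinite least squares problems whose solution is unique and
nonzero. It says that, to first order, the perturbation bound of
\citet*{Bojanczyk2003} is far from attainable exactly when two ratios are both
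large. One ratio measures cancellation in the derivative of the solution, and
the other measures scaling.

Section~\ref{sec:background} derives the quantities that appear in the theorem.
Section~\ref{sec:over} contains the proof and an example.
Section~\ref{sec:discussion} relates the result to other work.

\section{Background}
\label{sec:background}

The material of this section is known. It is derived again so that nothing in
the proof depends on a citation.

\subsection{Indefinite Linear Least Squares (ILS)}
\label{sec:ils}

Let $A \in \reals^{m \times n}$ with $m > n$, let $b \in \reals^m$, and let $J$
be a diagonal matrix of signs $\pm 1$. Assume that $N = A^tJA$ is positive
definite. Then $(b - Au)^t J (b - Au)$ has the unique minimizer
$x = N^{-1}A^tJb$, which is characterized by
\begin{equation}
\label{eqn:normal}
A^t J r = 0 \quad \mbox{where} \quad r = b - Ax \, .
\end{equation}
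Assume also that $x \ne 0$. Perturbations of the data are measured against
positive scale factors $\|\bfA\|_F$ and $\|\bfb\|_2$,
\[
\epsilon = \max \left\{ \frac{\|\DA\|_F}{\|\bfA\|_F}, \,
\frac{\|\Db\|_2}{\|\bfb\|_2} \right\} .
\]
The usual choice is $\bfA = A$ and $\bfb = b$, but any other is allowed.

\subsection{Perturbation Bound}

Near the given data, $N$ remains positive definite and $x$ is a smooth function
of $A$ and $b$. Differentiating (\ref{eqn:normal}) gives $\Dx = \Lin + \Oe$
with the linear part
\begin{equation}
\label{eqn:linear}
\Lin = \underbrace{N^{-1} \DA^t J r}_{\displaystyle \M_1 \Vector(\DA)}
- \underbrace{N^{-1} A^t J \, \DA \, x}_{\displaystyle \M_2 \Vector(\DA)}
+ \, N^{-1} A^t J \, \Db \, .
\end{equation}
Here $\Vector$ stacks the columns of a matrix, and the braces define the
$n \times mn$ matrices $\M_1$ and $\M_2$.\footnote{The derivative is due to
\citet[p.~918]{Bojanczyk2003}. The notation is that of
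\citet[eqns.~3.5, 3.6, 4.1]{Grcar2010a}.} As $\DA$ ranges over the Frobenius
unit ball, $\DA^t J r$ and $J \DA \, x$ fill the Euclidean balls of radii
$\|r\|_2$ and $\|x\|_2$ (matrices of rank one suffice). Hence
\begin{equation}
\label{eqn:norms}
\|\M_1\|_2 = \|N^{-1}\|_2 \, \|r\|_2 \qquad
\|\M_2\|_2 = \|N^{-1}A^t\|_2 \, \|x\|_2 \, .
\end{equation}
The condition numbers of $x$ with respect to $A$ alone and $b$ alone are
therefore
\begin{equation}
\label{eqn:chi}
\XxA = \frac{\|\bfA\|_F}{\|x\|_2} \, \|\M_1 - \M_2\|_2 \qquad
\Xxb = \frac{\|\bfb\|_2}{\|x\|_2} \, \|N^{-1}A^t\|_2
     = \frac{\|\bfb\|_2}{\|x\|_2^2} \, \|\M_2\|_2 \, .
\end{equation}
Both are positive, because $\M_1 \Vector(A) = 0$ while
$\M_2 \Vector(A) = x \ne 0$. Bounding the three terms of (\ref{eqn:linear})
separately yields the bound of \citet[p.~917, eqn.~2.8]{Bojanczyk2003},
\begin{equation}
\label{eqn:bound}
\frac{\|\Dx\|_2}{\|x\|_2} \le \left[ \bhp + \Xxb \right] \epsilon + \Oe
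\quad \mbox{where} \quad
\bhp = \frac{\|\bfA\|_F}{\|x\|_2} \left( \|\M_1\|_2 + \|\M_2\|_2 \right) .
\end{equation}

\subsection{Measures of Overestimation}

The smallest coefficient of $\epsilon$ that is valid in (\ref{eqn:bound}) is
the joint condition number $\XxAb$, the maximum of
$\|\Lin\|_2 / (\epsilon \|x\|_2)$ over nonzero perturbations. Put
\[
\omega = \frac{\bhp + \Xxb}{\XxAb} \qquad
\rho = \frac{\bhp + \Xxb}{\XxA + \Xxb} \, .
\]
To first order, (\ref{eqn:bound}) is too large by at least the factor $\omega$
for every perturbation, and by exactly this factor for some. Thus the bound is
a uniformly large overestimate precisely when $\omega$ is large.

The triangle inequality gives $\XxAb \le \XxA + \Xxb$. Perturbing only $A$ or
only $b$ gives $\XxAb \ge \max \{ \XxA, \Xxb \}$. It follows
that\footnote{For this factor of $2$ see \citet[p.~918]{Bojanczyk2003} and
\citet[eqn.~2.10]{Grcar2010b}.}
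\begin{equation}
\label{eqn:omega}
\rho \le \omega \le 2 \rho \, .
\end{equation}

\section{Overestimates}
\label{sec:over}

Subsection~\ref{sec:theorem} proves the criterion.
Subsection~\ref{sec:example} shows that all the cases it describes occur.

\subsection{When (\ref{eqn:bound}) is Far from Attainable}
\label{sec:theorem}

The two ratios that decide the matter are
\[
\lambda_1 = \frac{\|\M_1\|_2 + \|\M_2\|_2}{\|\M_1 - \M_2\|_2}
          = \frac{\bhp}{\XxA} \ge 1
\qquad
\lambda_2 = \frac{\|\bfA\|_F \, \|x\|_2}{\|\bfb\|_2} \, .
\]
The inequalities of \citet[thm.~4.3]{Grcar2010a} are
\begin{equation}
\label{eqn:grcar}
2\rho \ge^* \lambda_1 \ge \rho \quad \mbox{and} \quad
\rho + \frac{1}{2} \ge^* \lambda_2 \ge \frac{\rho}{2} - 1 \, ,
\end{equation}
where the unstarred ones always hold, and one starred inequality holds although
the other may fail. He concludes that $\omega$ is large if and only if
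$\lambda_1$ and $\lambda_2$ both are, and that $\omega$ is at least one of
$\lambda_1/2$ and $\lambda_2 - 1/2$. In the following version, each inequality
implies its counterpart in (\ref{eqn:grcar}).

\begin{theorem}
\label{thm:main}
If $A^tJA$ is positive definite, $x \ne 0$, and the scale factors are positive,
then
\begin{equation}
\label{eqn:main}
\boxed{\; 2\rho - 1 \ge^* \lambda_1 \ge \rho \quad \mbox{and} \quad
\rho \ge^* \lambda_2 \ge \frac{\rho - 1}{2} \;}
\end{equation}
where the first starred inequality is asserted when $\XxA \ge \Xxb$, and the
second when $\XxA \le \Xxb$. Hence the first-order factor of overestimation
satisfies
\begin{equation}
\label{eqn:factor}
\min \left\{ \frac{\lambda_1 + 1}{2}, \, \lambda_2 \right\}
\le \omega \le 2 \min \left\{ \lambda_1, \, 2\lambda_2 + 1 \right\} .
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{eqn:chi}), $\lambda_2 \, \Xxb = \|\bfA\|_F \|\M_2\|_2 / \|x\|_2$. So
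the triangle inequality
$\bigl| \|\M_1\|_2 - \|\M_2\|_2 \bigr| \le \|\M_1 - \M_2\|_2$, multiplied by
$\|\bfA\|_F / \|x\|_2$, reads
\[
\bhp - \XxA \; \le \; 2 \lambda_2 \, \Xxb \; \le \; \bhp + \XxA \, .
\]
Divide by $\XxA + \Xxb$, and let $t = \XxA / (\XxA + \Xxb)$. Since
$\bhp = \lambda_1 \XxA$,
\begin{equation}
\label{eqn:chain}
(\lambda_1 - 1) \, t \; \overset{(a)}{=} \; \rho - 1
\; \overset{(b)}{\le} \; 2 \lambda_2 \, (1 - t)
\; \overset{(c)}{\le} \; \rho - 1 + 2t \, .
\end{equation}
As $0 < t < 1$, (a) gives $\lambda_1 \ge \rho$ and (b) gives
$2\lambda_2 \ge \rho - 1$. If $t \ge 1/2$, then (a) gives
$\lambda_1 \le 2\rho - 1$. If $t \le 1/2$, then (c) gives $\lambda_2 \le \rho$.
This is (\ref{eqn:main}), and (\ref{eqn:factor}) follows by (\ref{eqn:omega}).
\end{proof}

In particular, with $\lambda = \min \{ \lambda_1, \lambda_2 \}$,
(\ref{eqn:factor}) implies $\lambda/2 \le \omega \le 4\lambda + 2$, which is
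the ``if and only if'' in quantitative form. The only clause that remains is
that a starred inequality can fail. It is verified in
subsection~\ref{sec:example}.

Two ingredients of this proof come from \citet[sec.~4.2]{Grcar2010a}. He uses
the same triangle inequality, and the cases $u \ge v$ and $v \ge u$ of his
lemma~4.2 are the cases $t \le 1/2$ and $t \ge 1/2$. His argument passes through
two lemmas on quotients and then has four parts. The two parts that concern
$\lambda_2$ estimate $(\|\M_1\|_2 + \|\M_2\|_2) / \|\M_2\|_2$ in terms of an
auxiliary ratio $\mu$, estimate $\mu$ by $1/\lambda_1$ and that by $1/\rho$,
and finally weaken the resulting nonlinear inequalities in $\rho$. All these
steps disappear when the triangle inequality is left in additive form, because
after one division its terms are already linear in $\rho$ and $\lambda_2$.

\subsection{Example}
\label{sec:example}

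For $0 < \alpha \le 1$ and $\sigma \ge 2$, let
\[
A = \begin{bmatrix} 1 + \alpha & 0 \\ 0 & \sigma \\ 1 - \alpha & 0 \end{bmatrix}
\qquad
b = \begin{bmatrix} 2 \\ 0 \\ 2 \end{bmatrix}
\qquad
J = \begin{bmatrix} 1 & & \\ & 1 & \\ & & -1 \end{bmatrix}
\]
with $\bfA = A$ and $\bfb = b$.\footnote{The pattern of $A$ and $J$ is taken
from \citet[sec.~4.3]{Grcar2010a}, whose example is evaluated by computer
algebra and satisfies both starred inequalities. The zero placed in $b$ here
makes the rows of $\M_1 - \M_2$ orthogonal.} Then
\[
N = \begin{bmatrix} 4\alpha & 0 \\ 0 & \sigma^2 \end{bmatrix} \qquad
x = \begin{bmatrix} 1 \\ 0 \end{bmatrix} \qquad
r = \begin{bmatrix} 1 - \alpha \\ 0 \\ 1 + \alpha \end{bmatrix} .
\]
The residual and the first column of $A$ have the same length
$s = (2 + 2\alpha^2)^{1/2}$, and $2\alpha \le s \le 2 \le \sigma$. Thus
$\|N^{-1}\|_2 = 1/(4\alpha)$, and $N^{-1}A^t$ has orthogonal rows of lengths
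$s/(4\alpha) \ge 1/\sigma$. By (\ref{eqn:norms}),
$\|\M_1\|_2 = \|\M_2\|_2 = s/(4\alpha)$. By (\ref{eqn:linear}),
\[
\M_1 - \M_2 =
\begin{bmatrix}
-1/2 & 0 & -1/2 & 0 & 0 & 0 \\
0 & -1/\sigma & 0 & (1 - \alpha)/\sigma^2 & 0 & -(1 + \alpha)/\sigma^2
\end{bmatrix} .
\]
These rows are orthogonal. The first has length $2^{-1/2}$, and the second has
length $(\sigma^2 + s^2)^{1/2} / \sigma^2 \le 2^{1/2}/\sigma \le 2^{-1/2}$.
Therefore $\|\M_1 - \M_2\|_2 = 2^{-1/2}$, and
\[
\lambda_1 = (1 + \alpha^{-2})^{1/2} \qquad
\lambda_2 = \left( \frac{s^2 + \sigma^2}{8} \right)^{1/2} .
\]
Choosing first $\alpha$ and then $\sigma$ produces any prescribed pair
$\lambda_1 \ge 2^{1/2}$, $\lambda_2 \ge 1$. Since $\|\M_1\|_2 = \|\M_2\|_2$,
one has $\bhp = 2 \lambda_2 \Xxb$ as well as $\bhp = \lambda_1 \XxA$, so
\begin{equation}
\label{eqn:rho}
\rho = \frac{\lambda_1 \, (2\lambda_2 + 1)}{\lambda_1 + 2\lambda_2} \, .
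\end{equation}
This formula has three consequences.

\textit{First, either starred inequality can fail, even in the weaker form
(\ref{eqn:grcar}).} If $\lambda_1 = 10$ and $\lambda_2 = 1$, then $\rho = 5/2$
and $2\rho < \lambda_1$. If $\lambda_1 = 2$ and $\lambda_2 = 4$, then
$\rho = 9/5$ and $\rho + 1/2 < \lambda_2$. This completes the proof of Grcar's
theorem.

\textit{Second, the overestimate is unbounded.} If $\lambda_1 = 2\lambda_2$,
then $\omega \ge \rho = \lambda_2 + 1/2$, and $\lambda_2$ may be as large as
desired.

\textit{Third, little is lost in (\ref{eqn:main}).} The unstarred inequalities
tend to equalities as $\lambda_2 \to \infty$ with $\lambda_1$ fixed, and as
$\lambda_1 \to \infty$ with $\lambda_2$ fixed, respectively. When
$\lambda_1 = 2\lambda_2$, so that $\XxA = \Xxb$, the first starred inequality
is an equality and the two sides of the second differ by $1/2$.

\section{Discussion}
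\label{sec:discussion}

The theorem matters because \citet[p.~929]{Bojanczyk2003} infer the forward
stability of their hyperbolic QR factorization method from the assumption that
(\ref{eqn:bound}) is approximately attainable. \citet[sec.~5]{Grcar2010a}
observed that the assumption is false in general but is valid for problems in
which $\lambda_1$ or $\lambda_2$ is near $1$. Inequality (\ref{eqn:factor})
attaches a number to this observation: the coefficient in (\ref{eqn:bound}) is
at most $4\lambda_2 + 2$ times the best possible one, and $\lambda_2$ costs only
three norms to evaluate. Neither the theorem nor the example shows that the
method itself is unstable.

Later work has addressed the evaluation of ILS condition numbers.
\citet[thm.~3.2]{Li2016} express a normwise condition number without Kronecker
products, and \citet{Diao2016} treat mixed and componentwise condition numbers.
Those results are not needed here. I am aware of no earlier proof of
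(\ref{eqn:grcar}) other than Grcar's.

\section{Conclusion}

For ILS problems with positive definite $A^tJA$ and nonzero solution, the
criterion for unattainability is contained in the single line
(\ref{eqn:chain}). The structure of the problem enters that line only through
the identity that ties $\Xxb$ to $\|\M_2\|_2$. Indefiniteness plays no part in
the inequalities; its role is to permit the cancellation seen in the example.

\begin{thebibliography}{5}

\bibitem[Bojanczyk et~al.(2003)Bojanczyk, Higham, and Patel]{Bojanczyk2003}
A.~Bojanczyk, N.~J. Higham, and H.~Patel.
Solving the indefinite least squares problem by hyperbolic QR factorization.
\textit{SIAM J. Matrix Anal. Appl.}, 24(4):914--931, 2003.

\bibitem[Diao and Zhou(2016)]{Diao2016}
H.-A. Diao and T.-Y. Zhou.
Backward error and condition number analysis for the indefinite linear least
squares problem. arXiv:1612.06655, 2016.

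\bibitem[Grcar(2010a)]{Grcar2010a}
J.~F. Grcar.
Unattainability of a perturbation bound for indefinite linear least squares
problems. arXiv:1004.4921, 2010.

\bibitem[Grcar(2010b)]{Grcar2010b}
J.~F. Grcar.
Spectral condition numbers of orthogonal projections and full rank linear least
squares residuals.
\textit{SIAM J. Matrix Anal. Appl.}, 31(5):2934--2949, 2010.

\bibitem[Li and Wang(2016)]{Li2016}
H.~Li and S.~Wang.
On the partial condition numbers for the indefinite least squares problem.
arXiv:1605.05164, 2016.

\end{thebibliography}

\end{document}
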